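\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{defi}{Definition}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\re{\mathrm{e}}
\def\rj{\mathrm{j}}
\def\one{\mathbf{1}}

\begin{document}
\title{How Long Must a Node Wait? Stopping Consensus without Termination Messages under Random or Fixed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the stopping rule in which a node of a consensus algorithm halts for good once its own state has moved by less than $\epsilon$ in each of $T$ consecutive slots. No termination messages are sent. Consider a connected undirected network of $N$ nodes whose symmetric weights are redrawn independently in every slot, have densities at most $\kappa$, and sum to at most $1/3$ at each node. We prove that $T=O(\tau\log(N\kappa\tau/\delta))$ certifies global $\epsilon$-consensus with probability $1-\delta$ from every initial state, where $\tau$ bounds the relaxation time. The dependence on $\tau$ is optimal for this rule up to the logarithm. The result extends to switching graphs with bounded intercommunication intervals and, with a slowly growing $T$, to random schedules. For fixed weights on a strongly connected digraph, we prove that all outputs are accurate once $T$ exceeds $2K-N+1$ by an explicit margin, where $K$ is Kemeny's constant. For almost all weights this threshold is exact up to a margin of the same order. Under adversarial weights, no finite $T$ works in general.
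\end{abstract}

\section{Introduction}
This work asks whether the nodes of a consensus algorithm can stop correctly without sending anything besides their states. Xie, You and Wu \cite{xie} formulated the local stopping problem and asked for rules with little storage, little communication overhead and a short response time. They named stochastically time-varying networks as a case in which an iteration count cannot be fixed beforehand.

The cheapest candidate is a counter: a node stops when it has seen almost no change for $T$ consecutive slots. We call $T$ the \emph{patience}. This rule is considered in \cite{xie} and set aside, on the ground that $T$ would have to depend on the initial state. The difficulty is that large values elsewhere in the network can cancel at the observing node, and no bound on these values is known.

Provably correct methods therefore usually add a second protocol. Yadav and Salapaka \cite{yadav} run maximum- and minimum-consensus alongside the iteration, and \cite{xie} reduces the extra traffic to one integer per slot. Recent schemes still use such a layer \cite{quant,abdi}, and the experiments of \cite{abdi}, on a centrality computation, show a plain counter stopping too early. In \cite{manitara,daher} nodes fall silent after a local test, but they must remain ready to restart. The rule of Daher, Rabbat and Lau \cite{daher}, which counts consecutive small changes in randomized gossip, is the closest to ours. The methods of \cite{sundaram,yuan} recover the limit from the trajectory of one node, but they need a constant matrix, a stored history and exact arithmetic.

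We show that the counter alone suffices for irrevocable stopping under both random and fixed weights, and we estimate the patience it needs. No bound on the initial state is assumed. The nodes do need upper bounds on the network parameters that enter $T$, as the rule of \cite{xie} needs a bound on the diameter.

\begin{enumerate}
\item \emph{Random weights.} Let the weights be symmetric and independent, with bounded densities and node sums at most $1/3$. On a fixed connected graph, a patience of one relaxation time, multiplied by a logarithm, lets any single node certify that the whole network has converged (Theorem \ref{thm:det}). Switching with bounded intercommunication intervals costs a factor that measures local asynchrony. Neither this factor nor the relaxation time can be removed (Propositions \ref{prop:tau} and \ref{prop:beta}). Theorem \ref{thm:rand} covers independent, identically distributed schedules, with a patience that grows polylogarithmically in time.
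\item \emph{Fixed weights.} On a strongly connected digraph, the patience needed for accurate outputs is at most $2K-N+1$ plus an explicit margin. For almost all weights it is at least this value minus a margin of the same order (Theorem \ref{thm:fixed}). Redrawing the weights can thus reduce the patience from order $N$ to order $\log N$.
\item \emph{Adversarial weights.} On four nodes, arbitrarily small adversarial variations of the weights defeat every patience (Proposition \ref{prop:adv}).
\end{enumerate}

The first item is the main result. Following a perturbation along a path to the observer would lose a factor at every hop. We instead follow the boundary of a level set of the state backward in time, and show that the observer's influence vector must vary somewhere along it. The loss on a fixed graph is then polynomial, whatever the diameter.

Several tools are standard. The influence vector is the usual dual of an averaging process \cite{aldous}, and the use of bounded densities to exclude cancellations comes from smoothed analysis \cite{spielman}. For fixed weights we use model spaces of Blaschke products \cite{garcia} to prove an infinite-finite range inequality. Earlier inequalities of that kind for exponential sums appear in \cite{borwein} and \cite[Theorem 3.1]{erdelyi}.

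Section \ref{sec:scheme} defines the rule. Sections \ref{sec:random} and \ref{sec:fixed} treat random and fixed weights. Section \ref{sec:sens} examines the sharpness of the bounds, and Section \ref{sec:concl} concludes.

\textbf{Notation:} The node set is $\cV$, with $|\cV|=N\ge2$. The coordinate vector of node $v$ is $\chi_v$, the all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. For an arbitrarily oriented edge $e=\{u,v\}$, let $b_e=\chi_u-\chi_v$ and $\nabla_e x=b_e^Tx$. Logarithms are natural, $\rj=\sqrt{-1}$, $\delta\in(0,1)$, and $C$ is a sufficiently large absolute constant.

\section{A Stopping Scheme without Messages}\label{sec:scheme}
\subsection{Consensus Algorithms}
In slot $k$ the network performs the update
\begin{equation}\label{eq:sys}
x(k+1)=W(k)x(k),
\end{equation}
where $W(k)$ is row stochastic and $x(0)\in\mathbb{R}^N$ is deterministic and arbitrary. Let $d(k)=\max_vx_v(k)-\min_vx_v(k)$. Following \cite{xie}, we say that \emph{global $\epsilon$-consensus} holds at time $k$ if $d(k)<\epsilon$.

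\subsection{The Stopping Rule}
Slot $k$ is \emph{quiet} for node $i$ if $|x_i(k+1)-x_i(k)|<\epsilon$. Algorithm \ref{alg} counts consecutive quiet slots. Unless stated otherwise, the patience $T_k=T$ is a constant positive integer.

\begin{algorithm}
\caption{Stopping rule at node $i$}\label{alg}
\begin{algorithmic}
\STATE $y_i\gets0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Broadcast $x_i(k)$. If $y_i\ge T_k$, keep this state forever and halt.
\STATE Compute $x_i(k+1)$ by (\ref{eq:sys}), using the final state of any halted neighbor.
\STATE If slot $k$ is quiet, set $y_i\gets y_i+1$. Otherwise set $y_i\gets0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The counter of \cite{xie} tests instead whether all neighbors are within $\epsilon$ of $x_i(k)$. That test implies quietness and is implied by $d(k)<\epsilon$, so all our upper bounds hold for it too.

The \emph{free run} is the solution of (\ref{eq:sys}) in which no node halts. The actual run agrees with it up to and including the time of the first stop. In both runs every new state is a convex combination of old ones, so the interval spanned by the states can only shrink.

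Let $k_\epsilon$ be the first time of global $\epsilon$-consensus in the actual run. All later slots are quiet. Hence all nodes have halted by the first $k$ with $k-k_\epsilon\ge T_k$. For constant patience, the response time of \cite{xie} is therefore at most $T$.

\begin{defi}
A stop at time $k$ is \emph{premature} if $d(k)\ge\epsilon$.
\end{defi}

Suppose that the matrices are symmetric, the free run converges to consensus, and no stop is premature. Then every node halts within $\epsilon$ of the initial average $\bar x$. Indeed, $\bar x$ and all final states lie in the interval spanned by the states at the first stop.

\section{Local Stopping under Random Weights}\label{sec:random}
Let $\cG=(\cV,\cE)$ be a connected undirected graph with $m$ edges. A \emph{schedule} specifies the set $\cE(k)\subseteq\cE$ of edges that are active in slot $k$, and
\begin{equation}\label{eq:W}
W(k)=I-\sum_{e\in\cE(k)}w_e(k)\,b_eb_e^T .
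\end{equation}
We call $(e,k)$ an \emph{active pair} if $e\in\cE(k)$. A node is active when one of its edges is. The two endpoints of an edge use the same weight, for example through a reciprocal channel or randomness shared in advance.

\begin{ass}\label{ass:w}
Given the schedule, the weights of the active pairs are independent and nonnegative, and have densities bounded by $\kappa$. Almost surely, the weights at each node sum to at most $1/3$ in each slot.
\end{ass}

In particular $\kappa\ge3$, and the eigenvalues of $W(k)$ lie in $[1/3,1]$. We will repeatedly use that such a weight $w$ satisfies
\begin{equation}\label{eq:ac}
\bP(|\alpha w+\alpha'|\le\eta)\le 2\kappa\eta/|\alpha|\qquad(\alpha\ne0).
\end{equation}

\begin{defi}
A schedule is \emph{$(B,\beta)$-regular} if, in any $B$ consecutive slots, every edge is active at least once and every node is active at most $\beta$ times.
\end{defi}

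The first condition is the usual bounded intercommunication interval \cite{blondel}. The second always holds with $\beta=B$. A fixed graph has $B=\beta=1$.

\subsection{Visibility of Disagreement}
In this subsection we consider the free run under Assumption \ref{ass:w}. The schedule is deterministic and $(B,\beta)$-regular on the slots $0,\ldots,h-1$, where $h\ge B$.

The first lemma says that a difference across an active edge passes to the next active edges at either endpoint. For $\theta\in(0,1]$, let $\Omega_\theta$ be the event that
\[
|\nabla_{e'}x(s')|\ge\theta\,|\nabla_ex(s)|
\]
whenever $(e,s)$ and $(e',s')$ are active, $s<s'$, and some common endpoint of $e$ and $e'$ is inactive in all slots strictly between $s$ and $s'$.

\begin{lem}\label{lem:spread}
$\bP(\Omega_\theta^c)\le2\kappa\theta m^2h^2$.
\end{lem}
\begin{proof}
Let $e=\{u,v\}$ and $e'=\{u,v'\}$, where $u$ is the inactive common endpoint and possibly $v=v'$. Put $\Phi=W(s'-1)\cdots W(s+1)$. This matrix is nonnegative, and its row and column $u$ are those of $I$. Hence
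\[
(\chi_u-\chi_{v'})^T\Phi(\chi_u-\chi_v)=1+\Phi_{v'v}\ge1 .
\]
Fix all weights except $w_e(s)$. Then $\nabla_ex(s)$ is fixed, and $\nabla_{e'}x(s')$ is affine in $w_e(s)$ with slope of modulus at least $|\nabla_ex(s)|$. By (\ref{eq:ac}), the required inequality fails with probability at most $2\kappa\theta$. There are at most $(mh)^2$ choices of the two pairs.
\end{proof}

The second lemma is deterministic. Disagreement that survives until time $h$ leaves a connected trail of large differences.

\begin{lem}\label{lem:trail}
If $d(h)\ge M>0$, there are active pairs $(e_0,s_0),\ldots,(e_J,s_J)$ such that
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item $s_0<B$ and $s_J\ge h-B$;
\item $0<s_{l+1}-s_l\le B$ and $e_l\cap e_{l+1}\neq\emptyset$ for $l<J$;
\item $|\nabla_{e_l}x(s_l)|\ge M/(2mh)$ for all $l$.
\end{enumerate}
\end{lem}
\begin{proof}
Associate with each active pair $(\{u,v\},s)$ the closed interval between $x_u(s)$ and $x_v(s)$. The intervals shorter than $M/(2mh)$ have total length at most $M/2$. So there is a level $a$, strictly between $\min_vx_v(h)$ and $\max_vx_v(h)$, that lies in none of them.

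Color node $v$ high at time $s$ if $x_v(s)>a$, and low otherwise. Call an active pair $(e,s)$ \emph{crossing} if the endpoints of $e$ have different colors at time $s$. Every crossing pair satisfies (c). By convexity, a node can change color in slot $s$ only if it belongs to a crossing pair of that slot.

Suppose that the last $B$ slots contain no crossing pair. Then no color changes in these slots, and every edge is active in one of them. Since $\cG$ is connected, all nodes have the same color at time $h$, contrary to the choice of $a$. Hence there is a crossing pair with $s\ge h-B$.

Now let $(e,s)$ be crossing with $s\ge B$. We claim that some crossing pair in the slots $s-B,\ldots,s-1$ meets $e$. Otherwise the endpoints of $e$ keep their different colors throughout these slots. But $e$ is active in one of them, and is then itself crossing. This proves the claim. Iterating it until a slot below $B$ is reached gives the trail.
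\end{proof}

Fix an observer $i$. Define its \emph{influence vectors} by $p(h)=\chi_i$ and $p(s)=W(s)p(s+1)$. By symmetry of the matrices, $x_i(h)=p(s)^Tx(s)$ for every $s\le h$. Let $\cM$ be the event that all entries of $p(B)$ are at least $1/(2N)$. On $\cM$ the same holds for $p(s)$ with $s\le B$.

\begin{lem}[visibility]\label{lem:vis}
For all $\eta,M>0$,
\[
\bP\big(|x_i(h)-x_i(0)|\le\eta,\ d(h)\ge M,\ \cM\big)\le\Lambda\,(\eta/M)^{1/(\beta+1)},\qquad\Lambda=18\kappa Nm^2h^3 .
\]
\end{lem}
\begin{proof}
We may assume $\eta\le M$. Put $\theta=(\eta/M)^{1/(\beta+1)}$. Since $x_i(h)=p(s+1)^TW(s)x(s)$, the state $x_i(h)$ is affine in each weight $w_e(s)$, with slope of modulus
\[
S_{e,s}=|\nabla_ep(s+1)|\,|\nabla_ex(s)| .
\]
This slope does not depend on $w_e(s)$. We claim that, on $\Omega_\theta\cap\cM\cap\{d(h)\ge M\}$, some active pair has
\begin{equation}\label{eq:slope}
S_{e,s}\ge S:=\frac{\theta^\beta M}{8Nmh^2}.
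\end{equation}

Take the trail of Lemma \ref{lem:trail}. Choose $u_l\in e_l\cap e_{l+1}$ for $l<J$. Let $u_J$ be an endpoint of $e_J$ other than $i$, and put $s_{J+1}=h-1$. \emph{Mark} every active pair $(e,s)$ for which $u_l\in e$ and $s_l<s\le s_{l+1}$ for some $l\le J$. Node $u_l$ is active in at most $\beta$ of the slots $s_l<s\le s_{l+1}$. Starting from $(e_l,s_l)$ and applying $\Omega_\theta$ at most $\beta$ times, we find that every marked pair satisfies
\begin{equation}\label{eq:marked}
|\nabla_ex(s)|\ge\theta^\beta M/(2mh).
\end{equation}

Let $\gamma$ be the largest value of $|\nabla_ep(s+1)|$ over the marked pairs, or zero if there are none. We follow the value of $p$ along a route in space and time. The route starts at node $u_0$ at time $s_0+1\le B$, where the value is at least $1/(2N)$. It stays at $u_l$ from time $s_l+1$ to time $s_{l+1}+1$. All active pairs at $u_l$ in the slots traversed are marked, so by (\ref{eq:W}) each slot changes the value by at most $\gamma$.

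If $l<J$, the route then moves from $u_l$ to $u_{l+1}$. Both nodes lie on $e_{l+1}$, and $(e_{l+1},s_{l+1})$ is marked, so this move also changes the value by at most $\gamma$. After at most $2h$ steps of the two kinds, the route ends at $u_J\ne i$ at time $h$, where the value is zero. Thus $\gamma\ge1/(4Nh)$. Together with (\ref{eq:marked}), this proves (\ref{eq:slope}).

For a given active pair, condition on all other weights. By (\ref{eq:ac}),
\[
\bP\big(S_{e,s}\ge S,\ |x_i(h)-x_i(0)|\le\eta\big)\le2\kappa\eta/S=16\kappa Nmh^2\theta .
\]
Sum over the at most $mh$ active pairs and add the bound of Lemma \ref{lem:spread}.
\end{proof}

\subsection{Deterministic Schedules}
\begin{ass}\label{ass:tau}
There is $\tau\ge1$ such that, almost surely, $\|W(k+t-1)\cdots W(k)z\|\le\re^{1-t/\tau}\|z\|$ for all $k,t\ge0$ and $z\perp\one$.
\end{ass}

On a fixed graph with $w_e(k)\ge a_e>0$, one can take $1/\tau$ to be the smallest positive eigenvalue of the Laplacian $\sum_ea_eb_eb_e^T$. Below we write $\sigma(k)=\|x(k)-\bar x\one\|$ for the free run, so that $d(k)/2\le\sigma(k)\le\sqrt N\,d(k)$.

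\begin{thm}\label{thm:det}
Let the schedule be deterministic and $(B,\beta)$-regular, and let Assumptions \ref{ass:w} and \ref{ass:tau} hold. Suppose that
\[
T\ge C\Big(B+\beta\tau\log\frac{N\kappa\tau B}{\delta}\Big).
\]
Then, for every $\epsilon>0$ and every initial state, with probability at least $1-\delta$ no stop is premature. In that event all nodes halt by time $k_\epsilon+T$, each within $\epsilon$ of $\bar x$.
\end{thm}
\begin{proof}
We may assume $\beta\le B$. Put
\[
\nu=\beta+1,\qquad h=B+\lceil\tau\log(2\re N)\rceil,\qquad R=\tfrac12\re^{(T-h)/\tau-1}.
\]
A product of the matrices and its transpose have the same norm on $\one^\perp$. So Assumption \ref{ass:tau} gives $\|p(B)-\one/N\|\le1/(2N)$, and $\cM$ holds almost surely in every window of $h$ slots.

If some stop is premature, so is the first. Let node $i$ make it at time $s+T$. Then, in the free run, $|x_i(s+h)-x_i(s)|\le h\epsilon$. Also $\sigma(s+T)\ge\epsilon/2$, which forces $\sigma(s+h)\ge R\epsilon$. Put $M_l=\re^lR\epsilon$, and choose the integer $l\ge0$ with $M_l\le\sigma(s+h)<\re M_l$. Since $\sigma(k)/3\le\sigma(k+1)\le\sigma(k)$, both of the following events occur:
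\begin{align*}
I_{s,l}&=\{M_l\le\sigma(s)<\re\,3^hM_l\},\\
Q_{i,s,l}&=\{|x_i(s+h)-x_i(s)|\le h\epsilon,\ d(s+h)\ge M_l/\sqrt N\}.
\end{align*}

The event $I_{s,l}$ is determined by the slots before $s$. Conditionally on these slots, Lemma \ref{lem:vis} bounds the probability of $Q_{i,s,l}$ by $\Lambda(h\sqrt N\re^{-l}/R)^{1/\nu}$.

By Assumption \ref{ass:tau}, any two times $s$ at which $I_{s,l}$ occurs differ by less than $\tau(2+h\log3)$. Therefore $\sum_s\bP(I_{s,l})\le5\tau h$, whatever the initial state. Summing over $i$, $s$ and $l$, and using $\sum_l\re^{-l/\nu}\le2\nu$, we obtain
\[
\bP(\text{some stop is premature})\le10\,\nu N\tau h\Lambda\,\big(h\sqrt N/R\big)^{1/\nu}.
\]
This is at most $\delta$ when $\log R\ge\log(h\sqrt N)+\nu\log(10\nu N\tau h\Lambda/\delta)$. The quantities $\nu$, $h$ and $\Lambda$ are bounded by polynomials in $N\kappa\tau B$, so the hypothesis on $T$ suffices. The last assertion follows from Section \ref{sec:scheme}.
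\end{proof}

\begin{exmp}[Metropolis weights]
On a fixed graph, draw the weight of $\{u,v\}$ uniformly from $[1/6,1/3]$ and divide it by the larger of the two degrees. Then $\kappa\le6N$. The spectral gap of the lazy Metropolis matrix is at least of order $N^{-2}$ \cite{olshevsky}, so $\tau=O(N^2)$. Hence $T=O(N^2\log(N/\delta))$ suffices, and the nodes need only an upper bound on $N$.
\end{exmp}

\subsection{Random Schedules}
A random schedule may isolate a node for arbitrarily long stretches, so we let the patience grow slowly. Suppose that the pairs $(\cE(k),W(k))$ are independent and identically distributed. Replace Assumption \ref{ass:tau} by the mean-square condition used for gossip in \cite{boyd}: for some $\tau\ge1$,
\begin{equation}\label{eq:ms}
\bE\|W(k)z\|^2\le\re^{-2/\tau}\|z\|^2\qquad(z\perp\one).
\end{equation}

\begin{thm}\label{thm:rand}
In this setting, let Assumption \ref{ass:w} and (\ref{eq:ms}) hold. Suppose that in each slot every edge is active with probability at least $q>0$, and every node with probability at most $r$. Set
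\[
T_k=\big\lceil C\,(r/q)\,\tau\,\ell_k^2\big\rceil,\qquad\ell_k=\log\frac{N\kappa\tau(k+2)}{q\delta}.
\]
Then, for every $\epsilon>0$ and every initial state, with probability at least $1-\delta$ no stop is premature and all nodes halt within $\epsilon$ of $\bar x$.
\end{thm}
\begin{proof}
The vector $\chi_v-\one/N$ is fixed by $W(k)$ when $v$ is inactive. So (\ref{eq:ms}) gives $r\ge1-\re^{-2/\tau}$, whence $r\tau\ge1/2$. Also $r\ge q$.

Fix $i$ and $k\ge T_k$. Write $\ell=\ell_k$, $s=k-T_k$ and $\delta_k=\delta/(N(k+2)^2)\ge\re^{-2\ell}$. It suffices to bound by $\delta_k$ the probability that, in the free run, $d(k)\ge\epsilon$ while the slots $s,\ldots,k-1$ are quiet for $i$. For a large absolute constant $C_1$, put
\[
B=\lceil C_1\ell/q\rceil,\qquad\beta=\lceil6rB\rceil,\qquad h=B+\lceil C_1\tau\ell\rceil .
\]
Consider the window of $h$ slots starting at $s$. Each of the following events has probability at most $\delta_k/4$.
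\begin{itemize}
\item The schedule is not $(B,\beta)$-regular on the window. By a union bound and Chernoff's inequality, the probability is at most $h(m\re^{-qB}+N2^{-\beta})$.
\item The event $\cM$ fails for the window. By (\ref{eq:ms}) and Markov's inequality, the probability is at most $4N^2\re^{-2(h-B)/\tau}$.
\item We have $\sigma(k)>\re^{2\ell-(T_k-h)/\tau}\sigma(s+h)$. For the same reason, the probability is at most $\re^{-4\ell}$.
\end{itemize}
Outside these events, $d(k)\ge\epsilon$ implies
\[
d(s+h)\ge M:=\epsilon\,\re^{(T_k-h)/\tau-2\ell}/(2\sqrt N).
\]
Condition on the slots before $s$ and on the schedule of the window. Lemma \ref{lem:vis} bounds the remaining probability by $\Lambda(h\epsilon/M)^{1/(\beta+1)}$. This is at most $\delta_k/4$ once $T_k-h$ is a large enough multiple of $\beta\tau\ell$. Our $T_k$ satisfies this, since $\beta=O(r\ell/q)$ and $h=O(r\tau\ell/q)$.

Finally, the free run converges almost surely by (\ref{eq:ms}), and $T_k=o(k)$. So all nodes halt.
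\end{proof}

The ratio $r/q$ is bounded when links are active with constant probability. It equals the maximum degree for gossip on a uniformly chosen edge. In both cases Theorem \ref{thm:rand} requires the active weights to have densities. For plain link failures we obtain a weaker bound.

\begin{prop}\label{prop:fail}
Let the weights be constants $a_e>0$ that sum to at most $1/3$ at each node. Let each edge be active independently in each slot with probability $q\in(0,1)$, and let (\ref{eq:ms}) hold. Put $q'=\min\{q,1-q\}$ and $\ell_k=\log(N\tau(k+2)/\delta)$. Then the conclusion of Theorem \ref{thm:rand} holds with $T_k=\lceil C\tau^2\ell_k^3/q'\rceil$.
\end{prop}
\begin{proof}
Put $h=\lceil\tau\log(3N)\rceil$ and $M=4N^2mh^2\epsilon$. Suppose that $d(0)\ge M$. The sorted initial states have a gap of at least $M/N$. Let $U$ be the set of nodes on the side of this gap not containing $i$.

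The mass of $z(t)=W(t)\cdots W(1)\chi_i$ on $U$ is zero at $t=0$. By (\ref{eq:ms}), it is at least $1/(2N)$ at $t=h$ with probability at least $1/2$. Hence there is a deterministic $t<h$ such that, with probability at least $1/(2h)$, some edge $e$ leaving $U$ has $a_e|\nabla_ez(t)|\ge1/(2Nmh)$.

The vector $p=W(1)\cdots W(t)\chi_i$ has the law of $z(t)$, is independent of $W(0)$, and satisfies $x_i(t+1)=p^TW(0)x(0)$. When $p$ has such an edge, switching that edge on or off in slot $0$ changes $x_i(t+1)$ by at least $2h\epsilon$. At most one of the two choices is then compatible with $h$ quiet slots. So a block of $h$ slots that starts with $d\ge M$ contains a non-quiet slot for $i$ with conditional probability at least $q'/(2h)$.

Now fix $i$ and $k\ge T_k$, and consider $\lceil8h\ell_k/q'\rceil$ consecutive blocks starting at $k-T_k$. The probability that all are quiet and that $d\ge M$ at their end is at most $\re^{-4\ell_k}$. If $d<M$ at their end, another $O(\tau\ell_k)$ slots give $d<\epsilon$, except with probability $\re^{-4\ell_k}$. All these slots fit into $T_k$. Summing over $i$ and $k$ bounds the probability of a premature stop by $\delta$. Halting follows as before.
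\end{proof}

\section{Local Stopping under Fixed Weights}\label{sec:fixed}
We now return to the model of \cite{xie}.

\begin{ass}\label{ass:A}
$W(k)=A$ is a fixed row-stochastic matrix with positive diagonal, and its digraph is strongly connected.
\end{ass}

The free run converges to $x^*\one$ for some $x^*$. A mode of $A$ may be invisible at a node, which then cannot certify global consensus. We therefore require only that every final state be close to $x^*$. Some nodes may halt long before the others converge, and the proof must control their effect on the dynamics.

Let $\lambda_1,\ldots,\lambda_n$, where $n=N-1$, be the eigenvalues of $A$ other than $1$. Define the relaxation time $\tau$, Kemeny's constant $K$ \cite{hunter}, and the threshold $H$ by
\[
\tau=\frac1{1-\max_l|\lambda_l|},\qquad K=\sum_{l=1}^n\frac1{1-\lambda_l},\qquad H=2K-N+1 .
\]
Fix any $L\ge\log(2N\tau)$, and put
\[
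\omega=\sqrt{H\tau L}+\tau L,\qquad\xi=L/(8\omega)\le1/(8\tau).
\]

\subsection{An All-Pass Filter}
Let $P(z)=\prod_l(z-\lambda_l)$ and $P^*(z)=z^nP(1/z)=\prod_l(1-\bar\lambda_lz)$. The function $F=P/P^*$ has real Taylor coefficients and is analytic for $|z|<\re^{1/\tau}$. It has modulus one on the unit circle, and $F(1)=1$. Put
\[
\Pi(\lambda,\theta)=\frac{1-|\lambda|^2}{|\re^{\rj\theta}-\lambda|^2}=\mathrm{Re}\,\frac{1+\lambda\re^{-\rj\theta}}{1-\lambda\re^{-\rj\theta}},\qquad\Gamma(\theta)=\sum_{l=1}^n\Pi(\lambda_l,\theta).
\]
Then $H=\Gamma(0)\in(0,2n\tau]$. Consequently $H+1\le\re^L$ and $\omega\le L\re^L$.

\begin{lem}\label{lem:phase}
For every real $\theta$, the following hold.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item If $v\in\mathbb{C}$ and $|v|\le1/(8\tau)$, then $|F(\re^{\rj\theta+v})|\le\exp\big(\Gamma(\theta)(\mathrm{Re}\,v+4\tau|v|^2)\big)$.
\item $\Gamma(\theta)\le H+23\omega$.
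\end{enumerate}
\end{lem}
\begin{proof}
(a) The logarithmic derivative of $F(\re^w)$ is
\[
\sum_l\frac{1-|\lambda_l|^2}{(1-\lambda_l\re^{-w})(1-\bar\lambda_l\re^{w})}.
\]
At $w=\rj\theta$ its terms are the positive numbers $\Pi(\lambda_l,\theta)$, and each factor in a denominator has modulus at least $1/\tau$. Moving to $w=\rj\theta+v$ changes each such factor by a relative amount of at most $2\tau|v|\le1/4$. So the sum differs from $\Gamma(\theta)$ by at most $8\tau|v|\Gamma(\theta)$. Integrate along the segment from $0$ to $v$.

(b) Put $a=\tau L/(2\omega)\le1/2$ and $c=1-a/\tau$. For $\lambda=\lambda_l$ we have $|c\lambda-\lambda|\le a(1-|\lambda|)$, and therefore
\[
(1+a)^{-2}\le\Pi(c\lambda,\theta)/\Pi(\lambda,\theta)\le(1+a)(1-a)^{-2}.
\]
The traces of the powers of $A$ are nonnegative. Hence
\[
\Pi(c,\theta)+\sum_l\Pi(c\lambda_l,\theta)=N+2\sum_{k\ge1}c^k\,\mathrm{tr}(A^k)\cos k\theta
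\]
is largest at $\theta=0$. Since $\Pi(c,0)\le2\tau/a$,
\[
\Gamma(\theta)\le\frac{(1+a)^3}{(1-a)^2}H+(1+a)^2\frac{2\tau}a\le H+25aH+\frac{5\tau}a .
\]
Finally, $aH\le\omega/2$ and $\tau/a\le2\omega$.
\end{proof}

Write $P(z)=\sum_lP_lz^l$. Call a real sequence $g$ a \emph{transient} if $\sum_lP_l\,g(k+l)=0$ for all $k\ge0$. By the Cayley--Hamilton theorem, the increments of any node in the free run form a transient, from any starting time.

\begin{lem}\label{lem:tail}
Let $T_0=\lceil H+100\omega\rceil$. Every transient satisfies
\[
\sum_{k\ge T_0}|g(k)|\le\re^{-3L}\max_{k<T_0}|g(k)|.
\]
\end{lem}
\begin{proof}
The recurrence gives $\sum_kg(k)z^k=Q/P^*=F\cdot(Q/P)$ for a polynomial $Q$ of degree less than $n$. For $|z|\ge1$, the function $Q/P$ is a series in negative powers of $z$. Its mean square on $|z|=\re^\xi$ is thus at most its mean square on $|z|=1$, which equals $\|g\|^2$. On $|z|=\re^\xi$, Lemma \ref{lem:phase} gives
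\[
\log|F|\le\xi(H+23\omega)(1+4\tau\xi)\le\xi(H+35\omega)\le\xi T_0-8L .
\]
By Parseval's identity,
\[
\sum_kg(k)^2\re^{2\xi(k-T_0)}\le\re^{-16L}\|g\|^2 .
\]
In particular $\|g\|^2\le2T_0\max_{k<T_0}g(k)^2$. By the Cauchy--Schwarz inequality and $1-\re^{-2\xi}\ge\xi$,
\[
\sum_{k\ge T_0}|g(k)|\le\re^{-8L}\sqrt{2T_0/\xi}\,\max_{k<T_0}|g(k)|.
\]
Here $T_0\le101L\re^L$ and $1/\xi\le8\re^L$. Since $L\ge\log4$, we get $\sqrt{2T_0/\xi}\le41\sqrt L\,\re^L\le\re^{5L}$.
\end{proof}

\subsection{The Threshold}
\begin{thm}\label{thm:fixed}
Under Assumption \ref{ass:A}, the following hold.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item If $T\ge H+100\omega$, then from every initial state all nodes halt, with response time at most $T$. Every final state is within $\re^{-2L}\epsilon$ of $x^*$.
\item If the pair $(\chi_i^T,A)$ is observable, there is an initial state whose free run has $x^*=1$ and $|x_i(k)|\le\re^{-2L}$ for $0\le k\le H-440\omega$. Consequently, if $T\le H-440\omega$, then from some initial state node $i$ halts prematurely, with error greater than $\epsilon$.
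\item On every strongly connected digraph, almost every choice of $A$ is observable from every node.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $x$ be the free run and $\hat x$ the actual run. Call $\hat x_v(k)-x_v(k)$ the error of node $v$. Order the stops by time, breaking ties arbitrarily. Put $\eta=\re^{-3L}$, $E_0=0$ and $E_l=E_{l-1}+\eta(\epsilon+2E_{l-1})$. We show by induction that the error of the $l$-th node to halt never exceeds $E_l$ in modulus.

The error of a running node is a convex combination of the errors one slot earlier. By the induction hypothesis, all errors are therefore at most $E_{l-1}$ up to and including the time of the $l$-th stop. The last $T_0$ slots of the halting node were quiet, so its free increments in these slots are at most $\epsilon+2E_{l-1}$. By Lemma \ref{lem:tail}, its free state moves by at most $\eta(\epsilon+2E_{l-1})$ afterwards. Its actual state does not move. This completes the induction.

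Thus all errors are always bounded by
\[
E_N=\tfrac\epsilon2\big((1+2\eta)^N-1\big)\le2N\eta\epsilon\le\re^{-2L}\epsilon\le\epsilon/16 .
\]
Since $x(k)\to x^*\one$, the actual run reaches global $\epsilon$-consensus. So all nodes halt, and their final states are within $E_N$ of $x^*$.

(b) We pass a smooth step through the filter $F$. Put $b=\lceil11/\xi\rceil$, $t=\lceil4L\rceil$ and
\[
U(z)=\Big(\frac{1+z+\cdots+z^{b-1}}b\Big)^t,\qquad F(z)U(z)=\sum_{k\ge0}c_kz^k .
\]
The degree $\ell$ of $U$ is at most $5L\cdot11/\xi=440\omega$. Since $P^*FU=PU$ has degree $n+\ell$, the sequence $(c_{k+\ell+1})_{k\ge0}$ is a transient. Hence $f(k)=c_0+\cdots+c_{k+\ell}$ satisfies the recurrence given by $(z-1)P(z)$, the characteristic polynomial of $A$. By observability, $f$ is the free trajectory of node $i$ from some initial state. For this state $x^*=F(1)U(1)=1$.

In Cauchy's formula
\[
c_k=\frac1{2\pi\rj}\int_{-\rj\pi}^{\rj\pi}F(\re^w)U(\re^w)\re^{-kw}\,dw,
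\]
replace the segment from $-\rj\xi$ to $\rj\xi$ by the left semicircle $|w|=\xi$. On the new contour $\mathrm{Re}\,w\le0$ and $|1-\re^w|\ge\xi/2$. Therefore $|U(\re^w)|\le(4/(b\xi))^t\le\re^{-4L}$.

On the straight parts, $|F(\re^w)\re^{-kw}|=1$. On the semicircle, for $k\le H$, Lemma \ref{lem:phase}(a) gives
\[
|F(\re^w)\re^{-kw}|\le\exp\big((H-k)\mathrm{Re}\,w+4H\tau\xi^2\big)\le\re^{L/16}.
\]
So $|c_k|\le2\re^{L/16-4L}$ for $k\le H$. As $H+1\le\re^L$, we obtain $|f(k)|\le2\re^{L/16-3L}\le\re^{-2L}$ for $k\le H-\ell$.

Multiply this initial state by $2\epsilon$. If $T\le H-440\omega$, the first $T$ slots are quiet for $i$, and no node can halt before time $T$. So node $i$ halts at time $T$ with $|x_i(T)|\le\epsilon/8$, while $x^*=2\epsilon$. The stop is premature because $x^*$ lies in the interval spanned by $x(T)$.

(c) The observability determinant of node $i$ is a polynomial on the convex set of admissible matrices. It suffices to find one admissible matrix at which it is nonzero. Start from any admissible $A$. Number the nodes so that $i=1$ and each $l\ge2$ has $A_{l'l}>0$ for some $l'<l$. For $0<t<1$, the matrix
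\[
A_t=I-\mathrm{diag}(t,t^2,\ldots,t^N)(I-A)
\]
is admissible.

Suppose that $A_t$ is unobservable from node $1$ along a sequence $t\to0$. Then $A_t$ has a unit eigenvector $v^{(t)}\in\mathbb{C}^N$ with $v^{(t)}_1=0$. For some scalar $\mu_t$ it satisfies $((I-A)v^{(t)})_l=\mu_tt^{-l}v^{(t)}_l$ for all $l$. Pass to a subsequence with limit $v$, and let $s\ge2$ be the last index with $v_s\ne0$.

The equation for $l=s$ shows that $\mu_tt^{-s}$ is bounded. Hence $(Av)_l=v_l$ for $l<s$. It follows that $v_1/v_s$ is the probability that the Markov chain $A$, started at $1$, first leaves $\{1,\ldots,s-1\}$ at $s$. By the numbering, this probability is positive. This contradicts $v_1=0$.
\end{proof}

For observable networks with $\tau\log(2N\tau)=o(H)$, the patience needed for $\epsilon$-accurate outputs is therefore $(1+o(1))(2K-N+1)$. Part (b) also limits other rules. A node that reads only its own state, with error $\re^{-2L}$, cannot distinguish the limit $1$ from the limit $0$ before time $H-440\omega$, even if it knows $A$.

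\section{Sensitivity Analysis}\label{sec:sens}
We first show that neither $\tau$ nor $\beta$ can be dropped from the product $\beta\tau$ in Theorem \ref{thm:det}.

\begin{prop}\label{prop:tau}
Let all edges be active in every slot, with weights as in Assumption \ref{ass:w}. Suppose that the law of $w_e(k)$ does not depend on $k$ and is supported on $[a_e,2a_e]$. Let $1/\tau$ be the smallest positive eigenvalue of $\sum_ea_eb_eb_e^T$. If the probability of a premature stop is at most $1/2$ from every initial state, then $T\ge\tau/8$.
\end{prop}
\begin{proof}
The smallest positive eigenvalue $\gamma$ of $I-\bE W(k)$ is at most $2/\tau$. Start from a corresponding eigenvector with $d(0)=2\epsilon$. All increments are at most $2\epsilon/3$, so all nodes halt at time $T$. By convexity,
\[
\bE\,d(T)\ge2\epsilon(1-\gamma)^T\ge2\epsilon(1-2T/\tau).
\]
Since $d(T)\le2\epsilon$, the hypothesis gives $\bE\,d(T)\le3\epsilon/2$. Hence $T\ge\tau/8$.
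\end{proof}

\begin{prop}\label{prop:beta}
For all large $b$ there is a five-node instance of the model of Theorem \ref{thm:det}, with $\kappa=6$, $B=\beta=3b$ and $\tau=O(b)$, that has the following property. From some initial state, every $T\le3b(\lfloor b/2\rfloor-2)$ almost surely leads to a premature stop.
\end{prop}
\begin{proof}
Repeat three phases of $b$ slots each. The active edges are $\{1,2\}$ and $\{3,4\}$ in the first phase, $\{2,3\}$ in the second, and $\{2,5\}$ in the third. All weights are uniform on $[1/6,1/3]$. A phase multiplies the difference across each active edge by at most $(2/3)^b$, so it approximates exact pairwise averaging. The three exact averagings are orthogonal projections whose common fixed vectors are the multiples of $\one$. Their product is a strict contraction on $\one^\perp$, which gives $\tau=O(b)$.

Start from $(M,0,0,-M,0)^T$ with $M=\epsilon(3/2)^b/4$. Under exact averaging each period halves this vector, and nodes $2$ and $5$ are zero throughout the third phase. At the end of any phase, each true state differs from the exact one by at most
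\[
(2/3)^b\sum_{l\ge0}2^{-l}M=\epsilon/2 .
\]
So every slot is quiet for node $5$, which halts at time $T$. After $l\le\lfloor b/2\rfloor-2$ periods, however, $d\ge2^{1-l}M-\epsilon\ge\epsilon$.
\end{proof}

\begin{exmp}[redrawing the weights]
On the complete graph, take symmetric weights uniform on $[1/(6N),1/(3N)]$. If they are redrawn in every slot, Theorem \ref{thm:det} applies with $\tau=6$ and $\kappa=6N$. A patience of $O(\log(N/\delta))$ then suffices.

Suppose instead that they are drawn once. The observability determinant of node $i$ is a nonzero polynomial in the symmetric weights, as one sees by supporting them on a Hamiltonian path starting at $i$. So Theorem \ref{thm:fixed}(b) applies almost surely, with $\tau\le6$ and $N-1\le H\le12N$. A patience that is valid for all initial states must now be at least $(1-o(1))N$.
\end{exmp}

Weights that are neither fixed nor random behave differently, however little they vary.

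\begin{prop}\label{prop:adv}
Consider the star with center $c$ and leaves $i,u,v$. For every $T$ and $\eta>0$, there are an initial state with average $2\epsilon$ and symmetric weights in $[1/9-\eta,1/9]$ such that $x_i(k)=x_c(k)=0$ for all $k\le T$. In particular, node $i$ halts prematurely with error $2\epsilon$.
\end{prop}
\begin{proof}
Let $V_k=V_0(8/9)^k$ with $V_0>0$. Give the edges $\{c,i\}$ and $\{c,v\}$ the weight $1/9$. Give $\{c,u\}$ the weight $V_k/(9(V_k+8\epsilon))$ for $k<T$, and $1/9$ afterwards. Then
\[
x_i(k)=x_c(k)=0,\qquad x_u(k)=V_k+8\epsilon,\qquad x_v(k)=-V_k
\]
solves (\ref{eq:sys}) up to time $T$. For large $V_0$ all weights lie in the required interval.
\end{proof}

\begin{rem}
For a fixed matrix on a digraph of diameter $D$, the response-time bound of \cite[Theorem 2]{xie} is at least $(\tau-1)\log D$. This is because one minus the ergodic coefficient of $A^h$ is at least $\max_l|\lambda_l|^h$. On a fixed graph with random weights, Theorem \ref{thm:det} has the same dependence on $\tau$, up to a logarithm, and uses no termination messages. Maximum- and minimum-consensus \cite{yadav} respond faster, in $O(D)$ slots, but transmit two extra states per slot.
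\end{rem}

\section{Conclusion}\label{sec:concl}
A counter of quiet slots can stop consensus irrevocably, with no termination messages and no bound on the initial state. With independently redrawn symmetric weights of bounded density on a fixed graph, a patience of one relaxation time, up to a logarithm, suffices. With generic fixed weights, the required patience is $2K-N+1$, up to the margin in Theorem \ref{thm:fixed}. For plain link failures we proved only a bound quadratic in the relaxation time. Whether a nearly linear bound holds there, and for gossip with exact pairwise averaging, remains open.

\end{document}
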